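# Expectation Propagation on Random Data: Convergence without Damping and Centralized Performance in One Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, sequential expectation propagation (EP) is proved to converge on random data for a class of log-concave likelihoods that contains the probit and logistic models. The algorithm is the standard one: it starts from the prior and uses no damping, projection, or warm start. For sub-Gaussian patterns, overlapping classes, and a prior of bounded signal variance, convergence holds with high probability once the sample size $n$ exceeds the dimension $d$ by a polylogarithmic factor. The model may be misspecified. Up to logarithmic factors, the mean after $k$ sweeps is within $(d/n)^{(k+1)/2}$ of its limit. Moreover, the first sweep, known as assumed density filtering, already attains centralized performance. Its mean is within $\tilde O(d/n)$ of the posterior mode, and its Gaussian is within $\tilde O(d/\sqrt n)$ of the exact posterior in total variation.

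## I. Introduction

Expectation propagation approximates a posterior distribution through local updates [1], [2]. Each update takes the Gaussian that summarizes the other data points as the prior for one data point. The resulting posterior is then replaced by the Gaussian with the same mean and covariance. In classification, the iteration usually settles after a few sweeps, and a conjecture attributed to Csató relates this behavior to log-concavity of the likelihood [3, Sec. 3.6]. Log-concavity keeps the updates well defined [4], and convergent double-loop replacements for EP exist [5], [6]. Neither fact yields convergence of the iteration that is run in practice.

The closest work is due to Dehaene and Barthelmé [7], [8]. In fixed dimension and for large samples, they locate an EP fixed point inside a small invariant region around the mode, and they bound the error of fixed points. Three questions are left open by [7]: whether the iteration converges inside that region, whether it reaches the region from the standard initialization, and what happens when the dimension grows. The second question is delicate, because parallel EP behaves like Newton's method and can diverge from a poor starting point [7].

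The same difficulty affects the first sweep, which is assumed density filtering (ADF). Opper [9] derived its asymptotic efficiency under the assumption that the recursion reaches a neighborhood of its limit. Rigorous results for related recursions give consistency in fixed dimension [10], truncate the logistic curvature [11], [12], or use mini-batches whose size grows with the dimension [13].

The present work answers the three questions for binary classification with independent data, up to nearly linear dimension, and obtains the efficiency of ADF as a consequence. The proof treats the first sweep as preconditioned gradient descent with decreasing steps, which brings EP close to the mode. Later sweeps are treated as an incremental Newton method, whose fast local convergence is known in optimization [14]. The main obstacle is that the mean moves during a sweep and depends on the data point being updated. A dyadic decomposition controls this dependence at a logarithmic cost.

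Section II describes the model, and Section III defines EP and studies a single update. Section IV states the two theorems, which are proved in Section V. Section VI discusses their limits.

## II. Bayesian Binary Classification

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(x,y)\in(\mathbb R^d\setminus\{0\})\times\{-1,1\}$. Write $a\triangleq yx$ and $a_i\triangleq y_ix_i$. A model $\theta\in\mathbb R^d$ assigns to a data point the likelihood $\exp(-\phi(a^\top\theta))$. Under the prior $\mathcal N(m_0,S_0^{-1})$, the posterior $\pi$ has density proportional to $e^{-U}$, where
$$U(\theta)\triangleq\tfrac12(\theta-m_0)^\top S_0(\theta-m_0)+\sum_{i=1}^n\phi(a_i^\top\theta).$$
The posterior $\pi$ and its mode $\hat\theta$ are the *centralized* benchmarks, as they use all the data jointly.

The following assumptions are made, for some $\kappa\ge1$ and all unit vectors $v$.

- **A1 (likelihood).** The function $\phi\ge0$ is $C^3$, with $\phi'(0)<0$, $0<\phi''\le1$, and $\phi'''$ bounded. The function $f^2\phi''(f)-\Psi(f)$ is bounded above, where $\Psi\triangleq\phi+\frac12(\phi')^2$.
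- **A2 (patterns).** $\mathbb E\,xx^\top=\mathrm{Id}$ and $\mathbb E\exp((v^\top x)^2/\kappa^2)\le2$.
- **A3 (overlapping classes).** $\mathbb P(v^\top a\le-1/\kappa)\ge1/\kappa$.
- **A4 (prior).** $|m_0|\le\kappa$, $\operatorname{tr}S_0^{-1}\le\kappa$, and $S_0\preceq\kappa d\,\mathrm{Id}$.

The logistic loss satisfies A1, with $f^2\phi''$ bounded. For the probit loss $\phi=-\log\Phi$, the quantities $1-\phi''(f)$ and $-\phi'''(f)$ are the variance and third central moment of $\mathcal N(f,1)$ conditioned to be positive. This gives the derivative bounds. Moreover, $f^2\phi''(f)$ is bounded for $f\ge0$. For $f\le0$, one has $\phi(f)\ge f^2/2$ and $|\phi'(f)|\ge|f|$, so $\Psi(f)\ge f^2$.

Isotropy is only a normalization, because EP commutes with linear changes of coordinates. The labels are constrained only through A3. Assumption A4 covers $\mathcal N(0,\mathrm{Id}/d)$, and it covers every nondegenerate Gaussian prior when $d$ is fixed.

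Throughout, $C$ and $c$ denote positive constants that depend only on $\phi$ and $\kappa$ and may change between occurrences. Further dependences are written as arguments.

Let $L(\theta)\triangleq\mathbb E\,\phi(a^\top\theta)$ be the population risk. By convexity,
$$\phi(f)\ge|\phi'(0)|\,f_-,\qquad f_-\triangleq\max(-f,0).\tag{1}$$
Hence A3 gives $L(\theta)\ge c|\theta|$, and $L$ has a minimizer $\theta^\circ$ with $|\theta^\circ|\le C$. Also $\nabla^2L\preceq\mathrm{Id}$. On the ball $|\theta|\le R$, the function $L$ is $c(R)$-strongly convex, since A2 gives $\mathbb E[(v^\top a)^2;|a^\top\theta|\le C(R)]\ge1/2$.

## III. Expectation Propagation

EP replaces each loss by a quadratic. Its derivative, an affine function $G_i$ with slope $\tau_i\ge0$, is called *site* $i$. The sites define the Gaussian $q=\mathcal N(m,S^{-1})$ through
$$S(\theta-m)=S_0(\theta-m_0)+\sum_{i=1}^na_iG_i(a_i^\top\theta)\quad\text{for all }\theta.\tag{2}$$
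In particular, $S=S_0+\sum_i\tau_ia_ia_i^\top$.

**Definition 1 (Update).** The *cavity* of site $i$ is the law $\mathcal N(\mu,s)$ of $a_i^\top\theta$ under the Gaussian obtained by setting $G_i=0$. Let $F$ have density proportional to $e^{-\phi}$ with respect to the cavity, and let $u$ and $\sigma^2$ be its mean and variance. The update chooses $G_i$ so that $a_i^\top\theta$ has law $\mathcal N(u,\sigma^2)$ under $q$. A *fixed point* is a collection of sites that no update changes.

The variable $Z\triangleq(F-u)/\sigma$ is log-concave with mean zero and unit variance. Its density is therefore at most one, and $\mathbb EZ^6$ is bounded by an absolute constant [15]. The next lemma writes the site as an expectation, as is done in [7].

**Lemma 1.** *Let $T$ be uniform on $[0,1]$ and independent of $Z$. The updated site is $G(f)=g+\tau(f-u)$, where*
$$g=\frac{\mu-u}{s}=\mathbb E\,\phi'(F),\qquad\tau=\frac1{\sigma^2}-\frac1s=\mathbb E\big[Z^2\phi''(u+T\sigma Z)\big]\in(0,1].\tag{3}$$
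*The pair $w=(u,\sigma)$ determines the cavity, and every pair in $\mathbb R\times(0,1)$ arises from a cavity.*

*Proof:* The update imposes $(f-\mu)/s+G(f)=(f-u)/\sigma^2$. By integration by parts, $\phi'(F)+(F-\mu)/s$ has mean zero and covariance one with $F$. Thus $g=\mathbb E\,\phi'(F)$ and $\tau\sigma^2=\mathbb E[(\phi'(F)-\phi'(u))(F-u)]$, which gives (3).

The laws of $F$ form a minimal exponential family, so $(\mu,s)\mapsto(u,\sigma)$ is a diffeomorphism onto its image. By (3), $s/(1+s)\le\sigma^2\le s$. For fixed $s$, the map $\mu\mapsto u$ has derivative $\sigma^2/s$ and is thus onto $\mathbb R$. Varying $s$ at fixed $u$ then produces every $\sigma\in(0,1)$. ∎

The site in (3) is denoted by $G_w$, with parameters $g_w$ and $\tau_w$. By convention, $G_{(u,0)}$ is the tangent to $\phi'$ at $u$.

**Definition 2 (Closeness).** A site $G$ with slope $\tau$ is *$h$-close* to $\bar w=(\bar u,\bar\sigma)$ if
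$$|\tau-\tau_{\bar w}|\le h\qquad\text{and}\qquad|G(\bar u)-G_{\bar w}(\bar u)|\le h\big(\bar\sigma+\min(1,h)\big).$$

**Lemma 2.** *For $w=(u,\sigma)$, the following hold.*

1. *$|G_w(f)-\phi'(f)|\le|u-f|+\sigma$ and $|g_w-\phi'(u)|\le C\sigma^2$. If $|w|\le B$, then $\tau_w\ge c(B)$.*
2. *If $\bar\sigma=0$, or if $\sigma,\bar\sigma\in(0,1)$, then $G_w$ is $C|w-\bar w|$-close to $\bar w$.*
3. *$\tau_wu^2-2g_wu\le-\frac14\Psi(u)+C(1+\sigma^2)$ and $G_w(0)^2\le C(1+\sigma^2+\Psi(u))$.*

*Proof:* By (3), $|g-\phi'(u)|\le\min(\sigma,C\sigma^2)$ and $|\tau-\phi''(u)|\le C\sigma$. For some $\xi$ between $u$ and $f$,
$$G_w(f)-\phi'(f)=g-\phi'(u)+(\tau-\phi''(\xi))(f-u).$$
This gives the first bound in item 1, as well as
$$|G_w(f)-\phi'(f)|\le C\big(\sigma^2+(f-u)^2\big).\tag{4}$$
Item 2 for $\bar\sigma=0$ follows. The lower bound on $\tau_w$ follows from $\mathbb E[Z^2;|Z|\le C]\ge1/2$.

For the other case of item 2, fix $w_0=(u_0,\sigma_0)$ with $\sigma_0\in(0,1)$, and a function $\psi$ of polynomial growth. Let $\alpha Z+\beta(Z^2-1)$ be the $L^2$ projection of $\psi(F)$ onto the span of $Z$ and $Z^2-1$, at $w_0$. The scores of the family lie in this span, so $\nabla_w\mathbb E_w\psi(F)=(\alpha,2\beta)/\sigma_0$ at $w_0$.

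The Gram matrix of $Z$ and $Z^2-1$ is bounded below. Indeed, if $P(z)=\alpha z+\beta(z^2-1)$ with $\alpha^2+\beta^2=1$, then $(P')^2\ge1-4|P|$. The set $\{|P|\le1/16\}$ thus has length at most $1/2$, and $\mathbb EP(Z)^2\ge1/512$. Consequently, at $w_0$,
$$|\nabla_w\mathbb E_w\psi(F)|\le C\|\psi(F)\|_{L^2}/\sigma_0.\tag{5}$$

Take $\psi=\phi'-G_{w_0}$. At $w_0$, the variables $\psi(F)$ and $\psi(F)(F-u_0)$ have mean zero. By (4), their $L^2$ norms are at most $C\sigma_0^2$ and $C\sigma_0^3$. Furthermore,
$$\tau_w-\tau_{w_0}=\sigma^{-2}\big(\mathbb E_w[\psi(F)(F-u_0)]-(u-u_0)\mathbb E_w\psi(F)\big),$$
$$G_w(f)-G_{w_0}(f)=\mathbb E_w\psi(F)+(\tau_w-\tau_{w_0})(f-u).$$
Differentiating at $w_0$ and using (5) gives $|\nabla_w\tau_w|\le C$ and $|\nabla_wG_w(f)|\le C(\sigma+|f-u|)$ on $\mathbb R\times(0,1)$.

Let $\rho=|w-\bar w|$. Integration along the segment from $\bar w$ to $w$ bounds the two differences in Definition 2 by $C\rho$ and $C\rho(\bar\sigma+\rho)$. If $\rho\ge1$, item 1 also bounds the second by $C\rho$. This proves item 2.

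For item 3, nonnegativity and smoothness give $(\phi')^2\le2\phi$. Hence $(\phi')^2\le\Psi$, and $\sqrt\Psi$ is $1$-Lipschitz. Since $\phi$ is convex and $1$-smooth,
$$f\phi'(f)\ge\phi(f)-\phi(0)+\tfrac12(\phi'(f)-\phi'(0))^2\ge\tfrac78\Psi(f)-C.$$
It follows that
$$gu=\mathbb E[F\phi'(F)]-\tau\sigma^2\ge\tfrac34\Psi(u)-C(1+\sigma^2).$$
With $\tilde F=u+T\sigma Z$, Minkowski's inequality and A1 give
$$\sqrt\tau\,|u|\le\big(\mathbb E[Z^2\phi''(\tilde F)\tilde F^2]\big)^{1/2}+C\sigma\le\sqrt{\Psi(u)}+C(1+\sigma).$$
Thus $\tau u^2\le\frac54\Psi(u)+C(1+\sigma^2)$, which yields the first inequality. The second follows from $G_w(0)=g-\tau u$ and $|g|\le\sqrt{\Psi(u)}+\sigma$. ∎

## IV. Main Result

This section specifies the schedule, states the convergence theorem, and then compares EP with the centralized benchmarks.

### A. Update Schedule

All sites are initially zero. A *sweep* updates every site once. The first sweep uses the order $1,\dots,n$, or any order independent of the data. Later sweeps may use arbitrary orders, which may depend on the data. The Gaussian after $k$ sweeps is denoted by $q^{(k)}$, and its mean by $m^{(k)}$.

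For $n\ge3$ and $\delta\in(0,1)$, let
$$D\triangleq d+\log\frac n\delta,\qquad\chi\triangleq\frac{D\log^4n}{n}.$$

### B. Convergence

**Theorem 1.** *Under A1–A4, there is a constant $C$ for which the following holds whenever $C\chi\le1/2$. With probability at least $1-\delta$, EP has a fixed point to which the sites converge for every choice of the later orders. Its Gaussian $q^*$, with mean $m^*$, satisfies for all $k\ge1$*
$$|m^{(k)}-m^*|\le(C\chi)^{(k+1)/2},\qquad\mathrm{KL}(q^{(k)}\|q^*)\le n\,(C\chi)^{k+1}.$$

*Proof:* See Section V-D. ∎

Take $\delta=n^{-2}$ and keep $\kappa$ fixed. If $d\log^4n/n\to0$, the Borel–Cantelli lemma shows that, almost surely, EP converges for all sufficiently large $n$.

### C. Performance of a Single Sweep

**Theorem 2.** *On the event of Theorem 1, $|\hat\theta-\theta^\circ|\le C\sqrt{D/n}$. Moreover, for all $k\ge1$,*
$$|m^{(k)}-\hat\theta|\le C\chi,\qquad\mathrm{TV}(q^{(k)},\pi)\le C\sqrt n\,\chi.$$

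*Proof:* See Section V-E. ∎

For $k=1$, the distance between ADF and the centralized estimator is, up to logarithms, the square of the statistical rate. In fixed dimension, $\sqrt n(m^{(1)}-\hat\theta)\to0$ almost surely for every nondegenerate Gaussian prior. ADF therefore has the same limit law as $\hat\theta$, which removes the convergence assumption of [9] for these models.

The order $d/\sqrt n$ is also that of the Laplace approximation computed from all the data, for which it cannot be improved in general [16]. If the data are divided among clients, this accuracy is reached, up to logarithms, when each client passes one Gaussian to the next.

## V. Proof of Main Result

Throughout this section, $\chi$ is smaller than a sufficiently small constant.

### A. Preliminaries

For $I\subseteq\{1,\dots,n\}$, let $A_I$ be the matrix with rows $a_i^\top$, $i\in I$, and let $A$ be the full matrix.

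**Lemma 3.** *Fix $R,\varepsilon>0$. With probability at least $1-\delta/2$, every interval $J\subseteq\{1,\dots,n\}$ satisfies:*

- *(a) $\|A_I\|^2\le C\big(D+|I|\log(e|J|/|I|)\big)$ for all nonempty $I\subseteq J$;*
- *(b) $A_J^\top A_J\succeq\frac12|J|\,\mathrm{Id}$ if $|J|\ge CD$;*
- *(c) $\big|\sum_{i\in J}a_i\phi'(a_i^\top\theta^\circ)\big|\le C\sqrt{D(D+|J|)}$;*
- *(d) $\big|\sum_{i\in J}a_i\phi'(a_i^\top\theta)-|J|\nabla L(\theta)\big|\le\varepsilon|J|$ for all $|\theta|\le R$, if $|J|\ge C(R,\varepsilon)D$.*

*Proof:* The variables $(v^\top a)^2$ and $(v^\top a)\phi'(a^\top\theta)$ have sub-exponential norms at most $C$ and $C(1+|\theta|)$. Apply Bernstein's inequality on a $1/4$-net of the sphere [17]. For fixed $I$, with probability at least $1-2e^{-z}$,
$$\|A_I^\top A_I-|I|\,\mathrm{Id}\|\le C\big(\sqrt{(d+z)|I|}+d+z\big).$$
The centered gradient sum at a fixed $\theta$ obeys the same bound multiplied by $1+|\theta|$.

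Items (a)–(c) follow from a union bound over the intervals, the cardinalities $k$, and the at most $(e|J|/k)^k$ subsets of $J$ of size $k$. For (d), add a union bound over a $c\varepsilon$-net of the ball. The bound extends from the net because, by (a), the centered sum is $C|J|$-Lipschitz. ∎

This event is assumed from now on, with $R$ and $\varepsilon$ chosen in Lemma 7. In particular, $|a_i|^2\le CD$ and $\|A\|^2\le Cn$.

By (a) and (b), there is a constant $\eta>0$ such that every interval $J$ with $|J|\ge CD$ satisfies
$$A_I^\top A_I\succeq\tfrac14|J|\,\mathrm{Id}\quad\text{whenever }I\subseteq J,\ |I|\ge(1-\eta)|J|.\tag{6}$$
For such intervals, Markov's inequality and Lemma 2.1 give
$$\sum_{i\in J}|w_i|^2\le B|J|\quad\Longrightarrow\quad\sum_{i\in J}\tau_{w_i}a_ia_i^\top\succeq c(B)|J|\,\mathrm{Id}.\tag{7}$$

**Lemma 4.** *Suppose that site $i$ is $h_i$-close to $\bar w_i$ for each $i\in J$, and let $E=\sum_{i\in J}h_i^2$. Then*
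$$\Big|\sum_{i\in J}a_i(G_i-G_{\bar w_i})(\bar u_i)\Big|\le\sqrt E\,\Big(\|A_J\|\max_i\bar\sigma_i+\max_{I\subseteq J,\,|I|\le\lceil E\rceil}\|A_I\|\Big).$$

*Proof:* Take the inner product with a unit vector $v$ and apply the Cauchy–Schwarz inequality to both terms in Definition 2. The weights $\min(1,h_i)^2$ lie in $[0,1]$ and sum to at most $E$. Hence $\sum_i\min(1,h_i)^2(a_i^\top v)^2$ is at most the sum of the $\lceil E\rceil$ largest values of $(a_i^\top v)^2$. ∎

The next lemma controls the movement of the mean within a block of updates. It uses a dyadic decomposition of the Rademacher–Menshov type.

**Lemma 5.** *Let the sites of a set $J$ be updated once each, in any order, starting from a Gaussian with mean $m$. Let $u_i$ be the mean matched at update $i$, and set*
$$f_i=a_i^\top m,\qquad r_i=G_i^{\rm new}(f_i)-G_i^{\rm old}(f_i).$$
*Suppose that $S\succeq\lambda\,\mathrm{Id}$ throughout, and that $\zeta\triangleq(2+\log_2|J|)\|A_J\|^2/\lambda\le1$. Then $|u-f|\le2\zeta|r|$ in $\mathbb R^J$.*

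*Proof:* Number the updates $1,\dots,N$, and let $m+p_j$ be the mean after update $j$, with $p_0=0$. For $I=(j,j']$, evaluate (2) at $\theta=m+p_j$ in states $j$ and $j'$, and subtract:
$$S_{j'}(p_j-p_{j'})=\sum_{i\in I}a_i\big(r_i+(\tau_i^{\rm new}-\tau_i^{\rm old})a_i^\top p_j\big).$$
Here $S_{j'}$ is the precision after update $j'$. Since slopes lie in $[0,1]$,
$$|p_{j'}-p_j|\le\lambda^{-1}\|A_J\|\,(|r_I|+|A_Ip_j|).\tag{8}$$

Halve $(0,N]$ repeatedly, reaching singletons after $\ell=\lceil\log_2N\rceil$ levels. Define $z^l_i=a_i^\top p_j$, where $(j,j'']$ is the level-$l$ interval containing $i$. Set also $z_i^{\ell+1}=a_i^\top p_i=u_i-f_i$.

Suppose $(j,j'']$ splits into $I=(j,j']$ and $I'=(j',j'']$. Then $z^{l+1}-z^l$ vanishes on $I$ and equals $A_{I'}(p_{j'}-p_j)$ on $I'$. By (8), its norm there is at most $\beta(|r_I|+|z^l_I|)$, where $\beta=\|A_J\|^2/\lambda$. The same bound holds at the last level with $I=I'=\{i\}$.

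Summing squares over the intervals gives $|z^{l+1}|\le|z^l|+\beta(|r|+|z^l|)$. As $z^0=0$,
$$|u-f|\le\big((1+\beta)^{\ell+1}-1\big)|r|\le2\zeta|r|.\qquad∎$$

### B. The First Sweep

In this subsection, $m_t$ and $S_t$ denote the mean and precision after $t$ updates. The quantities $\mu_i,s_i,g_i,\tau_i$ and $w_i=(u_i,\sigma_i)$ refer to update $i$. The matrices $S_t$ are nondecreasing, and $\mu_i=a_i^\top m_{i-1}$.

**Lemma 6.** *Fix $t$ with $CD\le t\le n$. Outside a further event of probability at most $\delta/2$,*
$$S_t\succeq ct\,\mathrm{Id},\qquad|m_t|\le C,\qquad\sum_{i\le t}G_i(0)^2\le Ct.$$

*Proof:* Let $V_i=m_i^\top S_im_i$, a potential familiar from second-order online learning [18]. By (2), $m_{i-1}=m_i+g_iS_{i-1}^{-1}a_i$. Therefore
$$V_i=V_{i-1}-2g_iu_i-s_ig_i^2+\tau_iu_i^2.$$
Assumption A4 gives $V_0\le Cd$ and
$$\sum_{i\le t}\sigma_i^2\le\sum_{i\le t}s_i\le\operatorname{tr}(S_0^{-1})\,\|A_{(0,t]}\|^2\le Ct.$$
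Lemma 2.3 then yields
$$V_t+\sum_{i\le t}\big(\tfrac14\Psi(u_i)+s_ig_i^2\big)\le Ct,\tag{9}$$
and hence the bound on $\sum_iG_i(0)^2$. By (3), $|u_i-\mu_i|\le s_i+s_ig_i^2$. Together with (1) and (9), this gives a constant $C_1$ such that
$$\sum_{i\le t}\big((\mu_i)_-+|u_i-\mu_i|+s_i\big)\le C_1t.\tag{10}$$

Large positive values of $\mu_i$ are controlled through A3. Let $\rho=4\kappa^2C_1/\eta$, $B=2\rho/\sqrt\eta$, and
$$Y_i=\mathbf 1\{|\mu_i|>B\}-\kappa\,\mathbf 1\{\mu_i\le-\rho/\kappa\}-\eta/4.$$
The conditional mean of $Y_i$ given $a_1,\dots,a_{i-1}$ is nonpositive. This follows from Chebyshev's inequality if $|m_{i-1}|\le\rho$, and from A3 otherwise. By Azuma's inequality, $\sum_{i\le t}Y_i\le\eta t/4$ except with probability $e^{-ct}\le\delta/2$.

By (10), at most $\kappa C_1t/\rho$ indices have $\mu_i\le-\rho/\kappa$. Hence at most $3\eta t/4$ indices have $|\mu_i|>B$. Again by (10), at most $\eta t/4$ indices have $|u_i-\mu_i|+s_i>4C_1/\eta$.

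All remaining indices satisfy $|w_i|\le C$, and thus $\tau_i\ge c$. Now (6) gives $S_t\succeq ct\,\mathrm{Id}$, and (9) gives $|m_t|\le C$. ∎

**Lemma 7.** *With probability at least $1-\delta$, there is $t_1\le CD\log n$ such that $\sigma_i<1$ for $i>t_1$, and*
$$\sum_{i\le t_1}\big(1+G_i(0)^2\big)+\sum_{i>t_1}\big|w_i-(a_i^\top\theta^\circ,0)\big|^2\le CD\log^2n.$$

*Proof:* Let $\gamma_t=L(m_t)-L(\theta^\circ)$. The conclusion of Lemma 6 implies $\gamma_t\le\bar\gamma$, for a constant $\bar\gamma\ge1$ independent of $t$. Choose $R$ so that $L(\theta)\le L(\theta^\circ)+\bar\gamma$ implies $|\theta|\le R$.

Let $\varepsilon$ be small. Until the last step, constants are independent of $\varepsilon$ unless indicated. With $C(R,\varepsilon)$ from Lemma 3(d), set
$$b=\big\lceil D\max(C(R,\varepsilon),\varepsilon^{-2})\big\rceil,\qquad t_1=b\lceil\varepsilon^{-2}\log n\rceil,$$
and apply Lemma 6 at $t_1$. Below, $t$ and $t'$ range over multiples of $b$ in $[t_1,n]$, and $J=(t,\min(t+b,n)]$.

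*Step 1: descent.* It is shown by induction that $\gamma_t\le\bar\gamma$ and $S_t\succeq c_1t\,\mathrm{Id}$, for a constant $c_1$ specified below. Assume both at $t$, and put $f_i=a_i^\top m_t$.

Lemma 5 applies to $J$ with $\zeta\le Cb\log n/t\le C\varepsilon^2t_1/t$. Likewise, $\sigma_i^2\le CD/t\le C\varepsilon^2t_1/t<1$. The old sites are zero, so Lemma 2.1 gives $|r|\le C\sqrt b+|u-f|$. Absorbing the last term yields
$$\sum_{i\in J}|w_i-(f_i,0)|^2\le C\varepsilon^2b\,t_1/t.\tag{11}$$

Suppose $t+b\le n$. For small $\varepsilon$, the right side of (11) is at most $b$. Then $\sum_{i\in J}|w_i|^2\le C(1+R^2)b$, with a constant independent of $c_1$. By (7), the block adds at least $c(R)b\,\mathrm{Id}$ to the precision. Taking $c_1$ below both $c(R)$ and the constant of Lemma 6 preserves the precision bound.

By (2), Lemma 2.1, Lemma 3(d), and (11),
$$m_{t+b}=m_t-S_{t+b}^{-1}\sum_{i\in J}a_iG_i(f_i)=m_t-bS_{t+b}^{-1}(\nabla L(m_t)+\xi),\qquad|\xi|\le C\varepsilon.$$
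Here $c_1t\,\mathrm{Id}\preceq S_{t+b}\preceq Ct\,\mathrm{Id}$ and $b/t\le\varepsilon^2$. Smoothness of $L$, together with $|\nabla L(m_t)|^2\ge c\gamma_t$, gives
$$\gamma_{t+b}\le(1-cb/t)\gamma_t+C\varepsilon^2b/t.$$
This closes the induction and shows that $\gamma_t\le C(t_1/t)^c+C\varepsilon^2$.

Write $\Delta_t=|m_t-\theta^\circ|$. By strong convexity, there is a multiple $t_2$ of $b$, with $t_1\le t_2\le C(\varepsilon)t_1$, such that $\Delta_t\le C\varepsilon$ for all $t\ge t_2$.

*Step 2: the rate.* By (11),
$$E_J\triangleq\sum_{i\in J}|w_i-(a_i^\top\theta^\circ,0)|^2\le Cb\big(\Delta_t^2+\varepsilon^2t_1/t\big).\tag{12}$$
For $t\ge t_2$, this is at most $C\varepsilon^2b$. By Lemma 3(a), subsets $I\subseteq J$ of size at most $C\varepsilon^2b$ satisfy $\|A_I\|^2\le C\varepsilon b$. Lemmas 2.2 and 4 therefore give
$$\Big|\sum_{i\in J}a_i(G_i-\phi')(a_i^\top\theta^\circ)\Big|\le C\sqrt\varepsilon\,b\big(\Delta_t+\sqrt{t_1/t}\big).$$
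Evaluate (2) at $\theta^\circ$ at times $t$ and $t_2$, subtract, and use Lemma 3(c):
$$c_1t\Delta_t\le Ct_2+C\sqrt{Dt}+C\sqrt\varepsilon\sum_{t_2\le t'<t}b\big(\Delta_{t'}+\sqrt{t_1/t'}\big).$$
Let $M=\max_{t\ge t_2}\Delta_t\sqrt{t/t_2}$. Since $\sum_{t'<t}b/\sqrt{t'}\le2\sqrt t$, it follows that $M\le C+C\sqrt\varepsilon M$. For small $\varepsilon$, this gives $\Delta_t^2\le Ct_2/t$ for $t\ge t_2$. The same bound holds for $t<t_2$, because $\Delta_t\le2R$.

*Step 3: summation.* Fix $\varepsilon$ as a sufficiently small constant. Then $D\le b\le CD$ and $t_2\le CD\log n$. Summing (12) over the blocks gives at most $Ct_2\log n$. Lemma 6 bounds the terms with $i\le t_1$. ∎

The remainder of the proof is deterministic.

### C. The Fixed Point

Let $\mathcal B$ be the closed unit ball centered at $\theta^\circ$.

**Lemma 8.** *The function $U$ is $cn$-strongly convex on $\mathcal B$, and $|\hat\theta-\theta^\circ|\le C\sqrt{D/n}$. EP has a fixed point with sites $G_{w_i^*}$, where $w_i^*=(u_i^*,\sigma_i^*)$ and $u_i^*=a_i^\top m^*$, such that*
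$$|m^*-\hat\theta|\le CD/n,\qquad(\sigma_i^*)^2\le CD/n,\qquad S^*\succeq cn\,\mathrm{Id}.$$

*Proof:* For $\theta\in\mathcal B$ and $\sigma\in[0,1)^n$, put $w_i=(a_i^\top\theta,\sigma_i)$ and
$$S(\theta,\sigma)=S_0+\sum_i\tau_{w_i}a_ia_i^\top,\qquad H(\theta,\sigma)=S_0(\theta-m_0)+\sum_ig_{w_i}a_i.$$
Both maps are continuous by Lemma 2.2. By (7) and A4, $c_0n\,\mathrm{Id}\preceq S(\theta,\sigma)\preceq C_0n\,\mathrm{Id}$ for some constants $c_0,C_0$. The first two claims follow, since $S(\theta,0)=\nabla^2U(\theta)$ and Lemma 3(c) gives $|\nabla U(\theta^\circ)|\le C\sqrt{Dn}$.

Let $\sigma_{\max}^2=\max_i|a_i|^2/(c_0n)\le CD/n$. On the set $\{|\theta-\hat\theta|\le1/2\}\times[0,\sigma_{\max}]^n$, Lemma 2.1 gives $|H-\nabla U|\le CD$. Consider the map
$$\theta'=\theta-\frac{H(\theta,\sigma)}{C_0n},\qquad\sigma_i'=\sqrt{a_i^\top S(\theta,\sigma)^{-1}a_i}.$$
It preserves this set, because $\sigma_i'\le\sigma_{\max}$ and $|\theta'-\hat\theta|\le(1-c_0/C_0)/2+CD/n\le1/2$. Brouwer's theorem provides a fixed point $(m^*,\sigma^*)$. There $H=0$, so $|\nabla U(m^*)|\le CD$ and $|m^*-\hat\theta|\le CD/n$.

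By (2), the sites $G_{w_i^*}$ define the Gaussian with mean $m^*$ and precision $S^*=S(m^*,\sigma^*)$. Its marginals are $\mathcal N(u_i^*,(\sigma_i^*)^2)$. By (3), removing site $i$ leaves exactly the cavity that produces $w_i^*$. Hence no update changes the sites. ∎

### D. Proof of Theorem 1

Two kinds of reference are used. The first is $\bar w=w^*$, with $\bar\theta=m^*$. The second is $\bar w_i=(a_i^\top\bar\theta,0)$, for an arbitrary $\bar\theta$. The *error* of a collection of sites is the least $E=\sum_ih_i^2$ for which each site $i$ is $h_i$-close to $\bar w_i$. For either kind of reference, Lemmas 3(a) and 4 give
$$\Big|\sum_ia_i(G_i-G_{\bar w_i})(\bar u_i)\Big|^2\le CE(D+E\log n).\tag{13}$$

After the first sweep,
$$E\le C\big(D\log^2n+n|\bar\theta-\theta^\circ|^2\big).\tag{14}$$
For $i>t_1$, this follows from Lemmas 2.2 and 7. For $i\le t_1$, use Lemma 7 and the fact that any site with slope in $[0,1]$ is $h$-close to $\bar w_i$ with $h=C(1+|G_i(0)|+|\bar u_i|)$.

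For the rest of this subsection, the reference is $w^*$, and $E_k$ is the error after $k$ sweeps. By (14) and Lemma 8, $E_1\le CD\log^2n$.

*Step 1: states with small error.* Consider sites with error at most $2E$, where $E\le E_1$. Since $\sum_i|w_i^*|^2\le Cn$, there is a constant $c_2$ such that all but $\eta n/2$ of the fixed-point slopes satisfy $\tau_i^*\ge2c_2$. At most $2E/c_2^2\le\eta n/4$ current slopes differ from the fixed-point slopes by more than $c_2$.

Thus (6) gives $S\succeq cn\,\mathrm{Id}$, and this remains true if any $b\le\eta n/4$ sites are updated. Subtracting the versions of (2) for the current sites and the fixed point, at $\theta=m^*$, and using (13),
$$|m-m^*|^2\le CE(D+E\log n)/n^2\le CED\log^3n/n^2.\tag{15}$$

*Step 2: means during a sweep.* Consider a sweep that starts with error $E=\sum_ih_i^2\le E_1$. Divide it into consecutive groups of $b$ updates, the last possibly shorter. Assume inductively that the new sites from the groups before the current one have total error at most $E$. Step 1 then applies at the start of every group up to and including the current one.

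In these groups, $\sigma_i^2\le CD/n<1$. By Lemma 2.2, each new site is $h_i'$-close to $w_i^*$, with $h_i'=C|w_i-w_i^*|$. Put $h_i'=0$ for sites in later groups, and let $E'=\sum_i(h_i')^2$.

By Lemma 3(a), each group $J$ satisfies $\|A_J\|^2\le CD\log n$. Lemma 5 thus applies with $\zeta\le CD\log^2n/n$. Its residuals satisfy $|r_i|\le2h_i+2h_i'+|f_i-u_i^*|$. If $m$ is the mean at the start of the group, then
$$\sum_{i\in J}(u_i-u_i^*)^2\le CD\log n\,|m-m^*|^2+C\zeta^2\sum_{i\in J}\big(h_i^2+(h_i')^2\big).$$
There are at most $2n/D$ groups. Summing over those up to the current one and using (15),
$$\sum_{i\text{ updated}}(u_i-u_i^*)^2\le C\chi(E+E').\tag{16}$$

*Step 3: variances during a sweep.* Let $S$ and $\tau_i$ be the precision and slopes just after site $j$ is updated. Then
$$(\sigma_j^*)^2-\sigma_j^2=\sum_i(\tau_i-\tau_i^*)\,(a_j^\top S^{-1}a_i)\,(a_i^\top(S^*)^{-1}a_j).$$
Moreover, $\sum_i(a_j^\top S^{-1}a_i)^2\le Cn|S^{-1}a_j|^2\le C\sigma_j^2$. Apply the Cauchy–Schwarz inequality and divide by $\sigma_j+\sigma_j^*$ to obtain
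$$(\sigma_j-\sigma_j^*)^2\le C\sum_i\big(h_i^2+(h_i')^2\big)\big(a_i^\top(S^*)^{-1}a_j\big)^2.$$
In the same way, $\sum_j(a_i^\top(S^*)^{-1}a_j)^2\le C(\sigma_i^*)^2\le CD/n$. Therefore
$$\sum_{j\text{ updated}}(\sigma_j-\sigma_j^*)^2\le C\frac Dn(E+E').\tag{17}$$

*Step 4: contraction.* Inequalities (16) and (17) give $E'\le C\chi(E+E')$. For small $\chi$, this implies $E'\le C\chi E\le E$, which closes the induction over groups. Consequently,
$$E_{k+1}\le C\chi E_k,\qquad E_k\le n(C\chi)^k,$$
and every site converges.

By (15), $n|m^{(k)}-m^*|^2\le C\chi E_k$. The precision $S$ after sweep $k$ satisfies
$$\|S-S^*\|_F^2=\sum_{i,j}(\tau_i-\tau_i^*)(\tau_j-\tau_j^*)(a_i^\top a_j)^2\le\sum_i(\tau_i-\tau_i^*)^2|Aa_i|^2\le CnDE_k.$$
Both precisions have their eigenvalues in $[cn,Cn]$. The formula for the relative entropy of two Gaussians then gives
$$\mathrm{KL}(q^{(k)}\|q^*)\le Cn|m^{(k)}-m^*|^2+Cn^{-2}\|S-S^*\|_F^2\le C\chi E_k.$$
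Both bounds of Theorem 1 follow. ∎

### E. Proof of Theorem 2

The bounds on $\hat\theta$ and $m^{(k)}$ follow from Lemma 8 and Theorem 1. By Pinsker's inequality, $\mathrm{TV}(q^{(k)},q^*)\le C\sqrt n\,\chi$ for all $k\ge1$. It thus suffices to treat $q=q^{(1)}$.

The covariance of $q$ is at most $(C/n)\mathrm{Id}$, and $n|m^{(1)}-\theta^\circ|^2\le C(\chi E_1+D)\le CD\log^2n$. Hence
$$\mathbb E_q\big[n^2|\theta-\theta^\circ|^4\big]\le CD^2\log^4n,\qquad q(\mathcal B^c)\le C\chi\le\tfrac12.$$
By (2),
$$\nabla\log\frac q\pi(\theta)=\sum_ia_i(\phi'-G_i)(a_i^\top\theta).$$
Applying (13) and (14) with $\bar\theta=\theta$ gives
$$\mathbb E_q\Big|\nabla\log\frac q\pi\Big|^2\le CD^2\log^5n\le Cn^2\chi^2.$$

An $\alpha$-strongly log-concave law $p$ on a convex set satisfies the logarithmic Sobolev inequality $\mathrm{KL}(p'\|p)\le(2\alpha)^{-1}\mathbb E_{p'}|\nabla\log(p'/p)|^2$ [19]. By Lemma 8, this applies to $\pi$ conditioned on $\mathcal B$, with $\alpha=cn$. By Pinsker's inequality, the conditional laws of $q$ and $\pi$ on $\mathcal B$ are within $C\sqrt n\,\chi$ in total variation.

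Finally, $U(\theta)-U(\hat\theta)\le Cn|\theta-\hat\theta|^2$ everywhere. Outside $\mathcal B$, convexity and Lemma 8 give $U(\theta)-U(\hat\theta)\ge cn|\theta-\hat\theta|$. Since $d\log n\le\chi n$,
$$\pi(\mathcal B^c)\le(Cn)^{d/2}\int_{|z|\ge1/2}e^{-cn|z|}\,dz\le e^{-cn}\le C\chi.$$
The triangle inequality completes the proof. ∎

## VI. Conclusions and Final Remarks

For probit and logistic classification on random data, standard sequential EP converges without damping up to nearly linear dimension. The precision accumulated during the first sweep makes the steps decrease, and this brings EP to the region where it contracts. That sweep already reproduces the centralized estimator to first order. Each further sweep improves the bound on the distance to the fixed point by a factor $\tilde O(\sqrt{d/n})$.

The result concerns random data, and no claim is made about Csató's conjecture for arbitrary datasets. The proof also leaves out separable classes, priors whose signal variance grows with $d$, the regime $n\asymp d$, and Gaussian processes of infinite rank. The constants depend on the likelihood and on $\kappa$, and the logarithmic factors have not been optimized.
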